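# THE BEST GAUSSIAN SAMPLING DISTRIBUTION FOR A LEVEL CROSSING PROBABILITY

Claude

*Autonomous unpublished manuscript*

Importance sampling for a Gaussian model is often carried out with a Gaussian sampling distribution. We determine how well this can be done, with mean and covariance both free, for the probability that a Gaussian field of small variance $\varepsilon$ crosses a boundary. The field is rough, with stationary increments and a spectral density of power decay. There is one most likely crossing point, at which the rate has a sufficiently flat minimum of power type. The optimal cost is a stretched exponential, and we find its exponent and its constant. For Brownian motion and a nondegenerate minimum, the least relative variance is $\exp\{(c+o(1))\varepsilon^{-1/3}\}$, while consistent estimation from $L$ samples is possible if and only if $\varepsilon^{1/4}\log L\to\infty$. For fractional Brownian motion, stopping the change of measure at the crossing makes the moments polynomial when the Hurst index is $1/2$. For every other index it leaves their stretched exponent unchanged.

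*Key words and phrases.* Importance sampling, large deviations, Gaussian fields, Rényi divergence, optimal design.

## 1. Introduction and summary.

Let $X$ be a centered continuous Gaussian field on a closed cube $T\subset\mathbf R^d$, with law $P$. Let $e$ be a positive Lipschitz function on $T$. We wish to estimate the probability of
$$E=\{\sqrt\varepsilon X(t)\ge e(t)\text{ for some }t\in T\}$$
when $\varepsilon$ is small. Given independent samples $X^{(1)},\dots,X^{(L)}$ from a law $Q$, the importance sampling estimator is
$$\hat P=\frac1L\sum_{i=1}^L1_E(X^{(i)})\frac{dP}{dQ}(X^{(i)}).\tag{1}$$

Sadowsky (1996) calls a family of sampling distributions *$\nu$-efficient* if $e^{o(1/\varepsilon)}$ samples keep the $\nu$th moment of $\hat P/P(E)$ bounded. For time varying level crossings of a random walk, he shows that simple exponential twisting is not $\nu$-efficient. Twisting stopped at the crossing, as in Siegmund (1976), is $\nu$-efficient under a saddle point condition. He also mentions the Gaussian laws as the natural constrained family for a Gaussian model, but does not optimize over them.

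A simple twist of a Gaussian law changes only its mean. Changing the covariance gives much more freedom, including time varying linear feedback. We therefore ask: *what is the cost of the best Gaussian sampling distribution for a level crossing?*

Earlier work does not decide this. The efficiency criteria of Dieker and Mandjes (2005) and Guyader and Touchette (2020) concern the scale $1/\varepsilon$, as does the analysis of a single twist for Gaussian queues in Dieker and Mandjes (2006). The samplers of Adler, Blanchet and Liu (2012) and Li and Liu (2015) have polynomial cost or better for high excursions of Hölder fields, but they are not Gaussian. Agapiou, Papaspiliopoulos, Sanz-Alonso and Stuart (2017) find stretched exponential costs in linear inverse problems for one prescribed proposal. Their target is itself Gaussian.

For events with a smooth boundary in fixed dimension, Gaussian samplers do well; see Tong and Stadler (2023). Under dominance and curvature conditions, Li, Reimann, Schorlepp and Stadler (2026) show that even the simple twist has relative variance of order $\varepsilon^{-1/2}$. Beh, Flayac, Morio and Simatos (2026) show that, for a half-space, the moment matched Gaussian law is consistent as soon as $L\to\infty$. They ask whether such an improvement holds for general sets.

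Level crossings of rough fields behave differently. Under conditions (A) and (B) below, the best Gaussian law is $\nu$-efficient, but its cost exceeds every power of $1/\varepsilon$. Theorem 1 gives the exact logarithmic asymptotics of that cost. Theorem 2 finds the sample size needed for accuracy rather than for moment control. It has a smaller exponent, and on its scale the optimal error decreases continuously, with no cutoff. Theorem 3 determines when stopping removes the obstruction for fractional Brownian motion.

The Brownian exponents have a simple heuristic explanation. The conditioned path has a drift of order $\varepsilon^{-1/2}$ that is switched off at a random time. A Gaussian law can imitate this on a window of length $w$ by enlarging the variance of $n$ increments. On the logarithmic scale this costs about $n$, and leaves a mismatch of about $w/(n\varepsilon)$. The best total is of order $\sqrt{w/\varepsilon}$. Typical crossings fill a window $w=\varepsilon^{1/2}$, which gives $\varepsilon^{-1/4}$. For moments, the window must grow until the penalty $w^2/\varepsilon$ for crossing outside it matches the cost, which gives $\varepsilon^{-1/3}$.

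The proofs reduce the choice of $Q$ to the choice of a measure on $T$, by the equivalence argument of Kiefer and Wolfowitz (1960). The resulting trace functional is a relative of the information gain in Srinivas, Krause, Kakade and Seeger (2012). We evaluate it using ideas of Kac, Murdock and Szegő (1953), Widom (1963) and Berezin (1972). The truncation step in the proof of Theorem 2 follows Chatterjee and Diaconis (2018).

Section 2 states the general results, and Section 3 treats Brownian and fractional Brownian paths. Proofs are in Section 4, and Section 5 discusses their scope.

## 2. Presentation of results.

Put
$$\sigma^2(t)=\operatorname{var}X(t),\qquad J(t)=\frac{e(t)^2}{2\sigma^2(t)},\qquad \theta(t)=\frac{e(t)}{\sigma^2(t)},\qquad I=\min_TJ,$$
with $J=\infty$ where $\sigma=0$. Two conditions are assumed throughout.

**(A)** There is an even function $g\ge0$ such that
$$\mathrm E(X(s)-X(t))^2=(2\pi)^{-d}\int|e^{i\xi\cdot s}-e^{i\xi\cdot t}|^2g(\xi)\,d\xi.$$
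Moreover, $g(\xi)\sim g_0|\xi|^{-d-\alpha}$ as $|\xi|\to\infty$, where $g_0>0$ and $0<\alpha<2$.

**(B)** $J$ has a unique minimizer $t^*$, interior to $T$, and $\sigma$ is Lipschitz near $t^*$. As $x\to0$, $J(t^*+x)-I\sim b(x)$, where $b$ is continuous, positive off the origin and positively homogeneous of degree $\beta>\alpha$.

A smooth nondegenerate minimum has $\beta=2$, so the condition $\beta>\alpha$ is then automatic. Define
$$p=\frac d{d+\alpha},\qquad q=\frac{\alpha p}\beta,\qquad\rho=\frac{p-q}{1-q},\qquad\lambda=g_0\theta(t^*)^2.\tag{2}$$
Then $0<p-q<\rho<1$.

Let $\mathscr G$ be the set of all Gaussian laws $Q$ on $C(T)$ with $1_EP\ll Q$. By the Feldman–Hájek dichotomy, these are the Gaussian laws equivalent to $P$. Write $P_E=P(\cdot\,|E)$, and let
$$D_\nu(R\|Q)=\frac1{\nu-1}\log\int\Big(\frac{dR}{dQ}\Big)^\nu dQ$$
be the Rényi divergence. We use its monotonicity in $\nu$, its lower semicontinuity and the data processing inequality; see van Erven and Harremoës (2014). The relative $\nu$th moment of one summand of (1) is $\exp\{(\nu-1)D_\nu(P_E\|Q)\}$.

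For $\mu>0$ and $c\ge0$, define
$$\chi_\mu(k)=\int_0^k\frac{\mu y\,dy}{2(1+y)(1+\mu y)},\qquad\psi_\mu(c)=\min_{k\ge0}\Big\{\frac{\mu c}{2(1+\mu k)}+\chi_\mu(k)\Big\}.\tag{3}$$
The minimizer $k=k(c)$ is unique, and
$$\frac{k(1+\mu k)}{1+k}=\mu c,\qquad\psi_\mu'(c)=\frac\mu{2(1+\mu k)}.\tag{4}$$
The function $\psi_\mu$ is increasing and concave, and $\psi_1(c)=\frac12\log(1+c)$. Taking $k=c$ in (3) shows that $\psi_\mu(c)\le(1+\mu)\log(1+c)$. Our constants are
$$\kappa_\mu=(2\pi)^{-d}\int_{\mathbf R^d}\psi_\mu(|\xi|^{-d-\alpha})\,d\xi,$$
$$S_b=\min_{y>0}\Big\{y+(1-p)p^{d/\alpha}\int_{\mathbf R^d}(y+b(x))^{-d/\alpha}dx\Big\}.\tag{5}$$
Both are positive and finite, and $\kappa_\mu$ is continuous in $\mu$.

**THEOREM 1.** *Assume* (A) *and* (B). *For every real $\nu>1$,*
$$\lim_{\varepsilon\to0}\varepsilon^\rho\inf_{Q\in\mathscr G}D_\nu(P_E\|Q)=S_b\big[\kappa_\nu\lambda^p(1-1/\nu)^q\big]^{1/(1-q)}.$$

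REMARK 1. For an integer $\nu\ge2$ and a fixed $c>1$, Sadowsky's sample size is the least $L$ with $\mathrm E_Q\hat P^\nu\le cP(E)^\nu$. Put $x=e^{D_\nu(P_E\|Q)}/L$. Expanding the power shows that $\mathrm E_Q(\hat P/P(E))^\nu$ lies between $x^{\nu-1}$ and $\sum x^{\nu-\#\text{blocks}}$, where the sum is over partitions of $\{1,\dots,\nu\}$. Hence the logarithm of this sample size is $D_\nu(P_E\|Q)+O(1)$, and Theorem 1 gives the asymptotics of its minimum over $\mathscr G$.

Let $\Pi$ be the probability measure on $\mathbf R^d$ with density proportional to $e^{-b}$. Let $F(v)$ be the largest $\Pi$-measure of a set of volume $v$. The maximum is attained by a sublevel set of $b$. Thus $F$ increases continuously from $F(0)=0$ to $F(\infty)=1$, and $F(v)<1$ for finite $v$.

**THEOREM 2.** *Assume* (A) *and* (B). *Suppose that $L=L_\varepsilon$ satisfies*
$$\varepsilon^{p-q}\log L\to\kappa_1\lambda^pv^{1-p}$$
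*for some $v\in[0,\infty]$. Then*
$$\inf_{Q\in\mathscr G}\mathrm E_Q\Big|\frac{\hat P}{P(E)}-1\Big|\to2(1-F(v)).$$

**COROLLARY 1.** *Under* (A) *and* (B), *there are laws $Q_\varepsilon\in\mathscr G$ for which $\hat P/P(E)\to1$ in probability if and only if $\varepsilon^{p-q}\log L\to\infty$.*

REMARK 2. The lower bounds are uniform over $\mathscr G$. They therefore hold for a Gaussian law fitted in an independent pilot run, for example by the cross-entropy method, however long that run is.

## 3. Brownian and fractional Brownian paths.

Let $X$ be standard Brownian motion, and suppose that $J''(t^*)>0$. Then $d=\alpha=g_0=1$ and $\beta=2$, so $\rho=1/3$ and $p-q=1/4$. Here $\kappa_\nu=\pi^{-1}\int_0^\infty c^{-1/2}\psi_\nu'(c)\,dc$. Integrating by parts and substituting $\nu k=\tan^2u$ in (4) gives
$$\kappa_\nu=\frac2\pi\int_0^{\pi/2}\frac{\sin^2u\,du}{\sqrt{1-(1-1/\nu)\sin^2u}}.$$
In particular, $\kappa_1=1/2$ and $\kappa_2\approx0.641$. Theorem 1 becomes
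$$\inf_{Q\in\mathscr G}D_\nu(P_E\|Q)\sim\frac34\left(\frac{2\pi^2(1-1/\nu)\,\kappa_\nu^4\,\theta(t^*)^4}{J''(t^*)\,\varepsilon}\right)^{1/3}.$$

For example, take the ruin problem $e(t)=1+t$ on $[0,2]$. Then $t^*=1$, $\theta(t^*)=2$ and $J''(t^*)=1$. The least relative variance is $\exp\{(c+o(1))\varepsilon^{-1/3}\}$ with $c\approx2.24$. With $\exp(y\varepsilon^{-1/4})$ samples, the least mean absolute relative error tends to $4\bar\Phi(y^2/2)$, where $\bar\Phi$ is the standard normal tail.

Now let $X$ be fractional Brownian motion on $[0,1]$ with Hurst index $H$. Condition (A) holds with $\alpha=2H$. When $\beta=2$, the two exponents are
$$\rho=\frac{1-H}{1+H},\qquad p-q=\frac{1-H}{1+2H}.$$

Let $\tau$ be the first crossing time, with $\tau=1$ if there is no crossing, and let $(\mathscr F_t)$ be the completed natural filtration. For $Q\in\mathscr G$, let $Q^\tau$ follow $Q$ until $\tau$ and $P$ afterward. That is,
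$$dQ^\tau/dP=\mathrm E_P[dQ/dP\,|\,\mathscr F_\tau].$$
This is the sequential version of $Q$, and in general it is not Gaussian.

**THEOREM 3.** *Let $X$ be fractional Brownian motion on $[0,1]$, assume* (B), *and fix $\nu>1$.*

(i) *If $H=1/2$, then $\inf_{Q\in\mathscr G}D_\nu(P_E\|Q^\tau)=O(\log(1/\varepsilon))$.*

(ii) *If $H\ne1/2$, then $\varepsilon^\rho\inf_{Q\in\mathscr G}D_\nu(P_E\|Q^\tau)$ is bounded away from $0$ and $\infty$ as $\varepsilon\to0$.*

PROOF OF PART (i). We use the normal mixture of Robbins and Siegmund (1970). Let $Q$ be the law of $X(t)+\Theta t$, where $\Theta$ is an independent $N(0,1/\varepsilon)$ variable. On $\mathscr F_t$,
$$\frac{dQ}{dP}=(1+t/\varepsilon)^{-1/2}\exp\frac{X(t)^2}{2(t+\varepsilon)}.$$
On $E$ we have $X(\tau)^2=e(\tau)^2/\varepsilon$. Also, $2(t+\varepsilon)/e(t)^2\le1/I+C\varepsilon$ for all $t$. Hence $dP/dQ^\tau\le C\varepsilon^{-1/2}e^{-I/\varepsilon}$ on $E$. Crossing at $t^*$ alone gives $P(E)\ge c\sqrt\varepsilon e^{-I/\varepsilon}$, so $dP_E/dQ^\tau\le C/\varepsilon$. □

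No saddle point condition is needed here. Part (ii) is proved at the end of the next section.

## 4. Proofs.

Write $l=\log(1/\varepsilon)$. The letters $c$ and $C$, when used as constants, are positive and independent of $\varepsilon$ and $Q$. All error terms are uniform in $Q$.

Let $\mathscr H$ be the closed linear span of the variables $X(t)$ in $L^2(P)$, with norm $|\cdot|$. Define
$$h_t=\theta(t)X(t)/\sqrt\varepsilon,\qquad dP^t=\exp(h_t-|h_t|^2/2)\,dP.$$
Then $|h_t|^2=2J(t)/\varepsilon$, and there is a crossing at $t$ exactly when $h_t\ge|h_t|^2$. The law $P^t$ is the simple twist aimed at $t$. Let $E(\Delta)$ be the event of a crossing in $\Delta\subset T$.

Fix $J_0\ge2I$ and put $T_0=\{J\le J_0\}$. Borell's inequality for $X/e$ gives
$$P(E(T\setminus T_0))\le\exp\{-(J_0-o(1))/\varepsilon\}.\tag{6}$$
By (B) and compactness, $J(t)-I\ge c|t-t^*|^\beta$ on $T$. By (A), $\mathrm E(X(s)-X(t))^2\le C|s-t|^\alpha$. Thus $\sigma$ and $\theta$ are Hölder of order $\alpha/2$ on $T_0$, and $|h_s-h_t|^2\le C|s-t|^\alpha/\varepsilon$ there.

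Take a grid of closed cubes of side $\varepsilon^{1/\alpha}l$, and call their nonempty intersections with $T_0$ *cells*. There are $e^{O(l)}$ cells. For a cell $\Delta$, write $J(\Delta)=\min_\Delta J$. Dudley's bound and Borell's inequality give, for each fixed $r>0$,
$$\log\mathrm E_P\exp\Big\{r\sup_{s,s'\in\Delta}(h_s-h_{s'})\Big\}=O(l^2).\tag{7}$$

Finally, let $\mathscr H^\circ$ be the orthogonal complement of $X(t^*)$ in $\mathscr H$. Let $\mathscr F^\circ$ be the $\sigma$-field it generates, and let $D_\mu^\circ$ denote divergence restricted to $\mathscr F^\circ$. Our first lemma replaces the conditional law by simple twists.

**LEMMA 1.** *Let $Q\in\mathscr G$.*

(i) *For every cell, $\log P(E(\Delta))\le-J(\Delta)/\varepsilon+O(l^2)$. Also, $\log P(E)=-I/\varepsilon+O(l^2)$.*

(ii) *Suppose that $1<\nu<\mu$ or $0<\mu<\nu<1$. For every cell $\Delta$ and every $t\in\Delta$,*
$$\log\int_{E(\Delta)}\Big(\frac{dP}{dQ}\Big)^\nu dQ\le-\frac{\nu J(\Delta)}\varepsilon+(\nu-1)D_\mu(P^t\|Q)+O(l^2).$$

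(iii) *Suppose that $1<\mu<\nu$. For all $t$ in a fixed neighborhood of $t^*$,*
$$D_\nu(P_E\|Q)\ge D^\circ_\mu(P^t\|Q)-\frac\nu{\nu-1}\,\frac{J(t)-I}\varepsilon-O(l^2).$$

PROOF. Fix $t\in\Delta$. Put $\tilde h_s=h_s-\langle h_s,h_t\rangle$ and $\zeta=\sup_{s\in\Delta}(\tilde h_s-\tilde h_t)$. The law of $\tilde h$ under $P^t$ is that of $h$ under $P$, so (7) applies to $\zeta$. A crossing at $s\in\Delta$ implies
$$h_t-\tfrac12|h_t|^2\ge\tilde h_s-\zeta+\tfrac12|h_t|^2\ge\tfrac12|h_s|^2+\tfrac12|h_s-h_t|^2-\zeta.$$
Hence $dP/dP^t\le e^{-J(\Delta)/\varepsilon+\zeta}$ on $E(\Delta)$. This proves the first claim in (i). The second follows by summation, (6) and the bound $P(E)\ge c\sqrt\varepsilon e^{-I/\varepsilon}$.

The integral in (ii) is at most
$$e^{-\nu J(\Delta)/\varepsilon}\,\mathrm E_{P^t}\big[e^{\nu\zeta}(dP^t/dQ)^{\nu-1}\big].$$
Apply Hölder's inequality with exponent $(\mu-1)/(\nu-1)$, which exceeds 1 in both cases.

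For (iii), write $h_t=aX(t^*)/\sigma(t^*)+h^\circ$ with $h^\circ\in\mathscr H^\circ$. Near $t^*$ we have $0<a\le C/\sqrt\varepsilon$. Put $u=(h^\circ-|h^\circ|^2)/a$. We use the elementary bounds
$$\bar\Phi(z)\ge\frac{ce^{-z^2/2}}{1+|z|},\qquad1+|a-u|\le2(1+a)e^{u^2/2}.$$
They give
$$P(E\,|\,\mathscr F^\circ)\ge\bar\Phi(a-u)\ge c\sqrt\varepsilon\,e^{-J(t)/\varepsilon}e^{-u^2}\exp(h^\circ-|h^\circ|^2/2).$$
The last factor is $dP^t/dP$ on $\mathscr F^\circ$. Let $R$ be $dP^t/dQ$ on $\mathscr F^\circ$. By the conditional Jensen inequality,
$$\int_E(dP/dQ)^\nu dQ\ge\big(c\sqrt\varepsilon e^{-J(t)/\varepsilon}\big)^\nu\,\mathrm E_{P^t}[e^{-\nu u^2}R^{\nu-1}].$$
With $r=(\mu-1)/(\nu-1)<1$, Hölder's inequality gives
$$\mathrm E_{P^t}R^{\mu-1}\le\big(\mathrm E_{P^t}[e^{-\nu u^2}R^{\nu-1}]\big)^r\big(\mathrm E_{P^t}e^{\nu ru^2/(1-r)}\big)^{1-r}.$$
Under $P^t$, $u$ is centered normal with variance $|h^\circ|^2/a^2$. This variance does not depend on $\varepsilon$ and tends to 0 as $t\to t^*$. The last factor is therefore bounded near $t^*$. Combining the last two displays with (i) proves (iii). □

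For a continuous Hilbert space valued function $f$ and a finite measure $\omega$ of compact support, define
$$\Psi_\mu(f,\omega)=\operatorname{tr}\psi_\mu\Big(\int f_t\otimes f_t\,\omega(dt)\Big).$$
The operator inside has the same nonzero eigenvalues as the integral operator on $L^2(\omega)$ with kernel $\langle f_s,f_t\rangle$. We drop the subscript $\mu$ when it is fixed. Three standard properties will be used.

(a) For a positive operator $A$ and any orthonormal basis, $\operatorname{tr}\psi(A)\le\sum_j\psi(\langle u_j,Au_j\rangle)$. This is Jensen's inequality.

(b) The functional $\operatorname{tr}\psi$ is monotone and subadditive on positive operators. Subadditivity is Rotfel'd's inequality; it follows by applying (a) to $M^*M$, where $M=(A^{1/2}\ \ B^{1/2})$. Thus $\Psi$ is monotone and subadditive both in the measure and in the kernel, kernels being ordered by positive definiteness.

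(c) If all the differences $f_t-f_t'$ lie in one subspace of dimension $n$, then
$$|\Psi(f,\omega)-\Psi(f',\omega)|\le n\,\psi\Big(\int(|f_t|^2+|f'_t|^2)\,d\omega\Big).$$
To see this, split both kernels along that subspace and its orthogonal complement, and use (b).

In particular, for probability measures $\omega$ on $T_0$,
$$\Psi(h,\omega)=\Psi\big(X-X(t^*),\,\theta^2\omega/\varepsilon\big)+O(l).\tag{8}$$
The next lemma is the reduction to a design problem.

**LEMMA 2.** *Fix $\mu>0$, $\mu\ne1$.*

(i) *For every $Q\in\mathscr G$ and every probability measure $\omega$ on $T_0$,*
$$\int D^\circ_\mu(P^t\|Q)\,\omega(dt)\ge\Psi_\mu(h,\omega)-O(l).$$

(ii) *Let $t_0=t^*,t_1,\dots,t_n$ be points of $T_0$, and let $s_0,\dots,s_n$ be real numbers. There are a law $Q\in\mathscr G$ and a probability measure $\omega$ on these points such that*
$$\max_i\{D_\mu(P^{t_i}\|Q)-s_i\}\le\Psi_\mu(h,\omega)-\sum_i\omega_is_i+O(l).$$
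*The error is uniform in the points and the numbers. The law $Q$ is $P^{t^*}$ with its covariance on $\mathscr H$ increased by an operator $K\ge0$ of finite rank.*

PROOF. Let $V$ be a finite-dimensional subspace of $\mathscr H$. In orthonormal coordinates, its law under $Q$ is a nondegenerate normal law $N(m,1+K)$. Its law under $P^t$ is $N(x,1)$, where $x$ is the projection of $h_t$ on $V$. Gaussian integration gives
$$D_\mu\big(N(x,1)\|N(m,1+K)\big)=\frac\mu2\langle x-m,(1+\mu K)^{-1}(x-m)\rangle+\operatorname{tr}\chi_\mu(K)\tag{9}$$
if $1+\mu K>0$. Otherwise the divergence is infinite.

For (i), let $A$ be the covariance operator, under $\omega$, of the projection of $h_t$ on $\mathscr H^\circ$. Let $V\subset\mathscr H^\circ$ be spanned by its leading $n$ eigenvectors. We may assume that $1+\mu K>0$. Let $K$ have eigenvectors $u_j$ and eigenvalues $k_j$. The $\omega$-average of (9) is at least
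$$\sum_j\Big[\frac{\mu\langle u_j,Au_j\rangle}{2(1+\mu k_j)}+\chi_\mu(k_j)\Big]\ge\sum_j\psi(\langle u_j,Au_j\rangle)\ge\operatorname{tr}\psi(A|_V).$$
The first inequality also covers negative $k_j$, because $\chi_\mu\ge0$ and such a term is at least its value at $k_j=0$. Now use data processing, let $n\to\infty$ and apply (c).

For (ii), put $f_i=h_{t_i}-h_{t^*}$ and $A=\sum\omega_if_i\otimes f_i$. Choose $\omega$ to maximize $\operatorname{tr}\psi(A)-\sum\omega_is_i$ over the simplex. Differentiating toward the $i$th vertex gives
$$\langle f_i,\psi'(A)f_i\rangle-s_i\le\operatorname{tr}A\psi'(A)-\sum_j\omega_js_j.$$
Let $V$ be the span of the $h_{t_i}$, and put $K=k(A)$. Obtain $Q$ from $P$ by changing the law on $V$ to $N(h_{t^*},1+K)$, keeping the conditional law given $V$. By (3), (4) and (9),
$$D_\mu(P^{t_i}\|Q)=\langle f_i,\psi'(A)f_i\rangle+\operatorname{tr}\psi(A)-\operatorname{tr}A\psi'(A).$$
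The last two displays and (c) prove the claim. □

The next two lemmas evaluate $\Psi$ near $t^*$. In both, $w$ is a constant multiple of a positive power of $\varepsilon$ such that
$$N=(\lambda w^\alpha/\varepsilon)^p\to\infty.$$
Thus $N$ grows like a power of $1/\varepsilon$. We use the coordinate $x=(t-t^*)/w$.

**LEMMA 3.** *Let $\omega$ have probability density $f$ in the coordinate $x$. Then*
$$\Psi_\mu(h,\omega)\ge\Big(\kappa_\mu\int f^p-o(1)\Big)N$$
*in each of the following cases:*

(i) *$f$ is a fixed continuous function of compact support;*

(ii) *$f=1_W/v$, uniformly over Borel sets $W$ of fixed volume $v>0$ in a fixed cube.*

PROOF. Let $a$ be smooth and even, with compact support away from 0, and suppose that $0\le a(\xi)\le(1-\eta)|\xi|^{-d-\alpha}$ for some $\eta>0$. Put $n=N^{1/d}$. Let $Y$ be a stationary field with spectral density
$$g'(\xi)=g_0(w/n)^{d+\alpha}a(w\xi/n).$$
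Since $n/w\to\infty$, condition (A) gives $\theta(t^*)^2g'\le\theta(t)^2g$ for all $t$ in the support of $\omega$, once $\varepsilon$ is small. By (8), (b) and (c),
$$\Psi(h,\omega)\ge\Psi(\theta(t^*)Y/\sqrt\varepsilon,\omega)-O(l)=\operatorname{tr}\psi(\sqrt fA_n\sqrt f)-O(l).$$
Here $A_n$ is the Fourier multiplier $a(\xi/n)$ on $L^2(\mathbf R^d)$. The equality is a change of variables, using $n^{d+\alpha}=\lambda w^\alpha/\varepsilon$.

In case (i), write the trace of a power as an integral. The kernel of $A_n$ is $n^d\check a(n(x-y))$, where $\check a$ is a Schwartz function. Dominated convergence gives, for $j\ge1$,
$$N^{-1}\operatorname{tr}(\sqrt fA_n\sqrt f)^j\to(2\pi)^{-d}\int f^j\int a^j.$$
The operators are uniformly bounded. Approximating $\psi(c)/c$ uniformly by polynomials, we obtain
$$N^{-1}\operatorname{tr}\psi(\sqrt fA_n\sqrt f)\to(2\pi)^{-d}\iint\psi(f(x)a(\xi))\,dx\,d\xi.$$

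In case (ii), apply Jensen's inequality to each vector of an eigenbasis of $1_WA_n1_W$ in $L^2(W)$. This gives Berezin's inequality
$$\operatorname{tr}\psi(1_WA_n1_W/v)\ge\operatorname{tr}\big(1_W\psi(A_n/v)1_W\big)=Nv(2\pi)^{-d}\int\psi(a(\xi)/v)\,d\xi.$$
In both cases, let $a$ increase to $|\xi|^{-d-\alpha}$. □

**LEMMA 4.** *In the coordinate $x$, partition $[-R,R]^d$ into cubes of side $\delta$, and its complement into the shells $\{2^iR<|x|_\infty\le2^{i+1}R\}$, $i\ge0$. Let a probability measure $\omega$ on $T_0$ give masses $m_j$ to the cubes and $m_i'$ to the shells. Then, uniformly in $\omega$,*
$$\frac{\Psi_\mu(h,\omega)}N\le\kappa_\mu\sum_j\delta^{\alpha p}m_j^p+C\sum_i(2^iR)^{\alpha p}(m_i')^p+o(1),$$
*where $C$ does not depend on $R$ or $\delta$.*

PROOF. We first make two observations. Place a cube inside a larger torus with characters $e_k$, so that $|e_k|=1$.

First, for a kernel $\sum c_ke_k(s)\overline{e_k(t)}$ with $c_k\ge0$, and any measure of mass $m$, property (a) gives
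$$\Psi\le\sum_k\psi(mc_k).\tag{10}$$

Second, a smooth symmetric kernel is dominated on the cube by a kernel of this form with rapidly decreasing coefficients. Indeed, extend it smoothly to the torus and expand it as $\sum M_{kk'}e_k(s)\overline{e_{k'}(t)}$. The matrix $M$ is dominated by the diagonal matrix with entries $\sum_{k'}|M_{kk'}|$.

Now let $B$ be the field on $\mathbf R^d$ with $B(0)=0$ and increment spectral density $|\xi|^{-d-\alpha}$. Its covariance is $\Gamma(s)+\Gamma(t)-\Gamma(s-t)$, where $\Gamma(t)$ is a multiple of $|t|^\alpha$. We claim that, for every $\eta>0$,
$$\Psi(B-B(s),\omega)\le(\kappa+\eta)(r^\alpha m)^p+C_\eta\tag{11}$$
whenever $\omega$ has mass $m$ and is carried by $s+[0,r]^d$.

By scaling and stationarity of increments, it suffices to treat $[0,1]^d$. Use the torus of side $1+\eta'$, with $\eta'$ small. Let $\varphi$ be a smooth even cutoff, equal to 1 near 0 and supported in $\{|t|<\eta'\}$. The covariance splits into three parts.

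The part $\Gamma(s)+\Gamma(t)$ is dominated by the rank one kernel $(1+\Gamma(s))(1+\Gamma(t))$. The part $-((1-\varphi)\Gamma)(s-t)$ is smooth. The part $-(\varphi\Gamma)(s-t)$ agrees on the cube with its periodization.

Off the origin, the Fourier transform of $-\Gamma$ is $|\xi|^{-d-\alpha}$. That of $(1-\varphi)\Gamma$ decreases rapidly at infinity, because all its derivatives of high order are integrable. Hence the covariance is dominated by a rank one kernel plus a kernel as in (10), with
$$c_k\sim(1+\eta')^{-d}\,|2\pi k/(1+\eta')|^{-d-\alpha}.$$
Counting lattice points and using dominated convergence, we get, as $m\to\infty$,
$$\sum_k\psi(mc_k)=\int_0^\infty\psi'(c)\,\#\{k:mc_k>c\}\,dc\sim\kappa(1+\eta')^{d(1-p)}m^p.$$
The rank one kernel contributes $O(\log(2+m))$. This proves (11).

By (A), $g\le(1+\eta)g_0|\xi|^{-d-\alpha}+g1_{\{|\xi|\le M\}}$ for some $M$. The second term has a smooth increment kernel. By (10), its contribution to (8) is $O(\varepsilon^{-r})$ for every $r>0$, and hence is $o(N)$.

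For the first term, split the measure among the cubes and the $O(l)$ shells that meet $T$. Enclose the $i$th shell in a cube of side $2^{i+2}R$. On each piece, recenter $B$ at the corner, at a cost $O(l)$ by (c), and apply (11). On the inner cubes $\theta\to\theta(t^*)$ uniformly, and on $T_0$ it is bounded. The additive errors total $O(l^2)$. There are finitely many inner cubes and $\eta$ is arbitrary, so the lemma follows. □

**LEMMA 5.** *For $\mu,\gamma>0$,*
$$\sup_\omega\Big\{\Psi_\mu(h,\omega)-\frac\gamma\varepsilon\int(J-I)\,d\omega\Big\}\sim S_b\,(\kappa_\mu\lambda^p\gamma^{-q})^{1/(1-q)}\varepsilon^{-\rho}.$$
*The supremum may be taken over probability measures on $T_0$, or on any fixed neighborhood of $t^*$ in $T_0$.*

PROOF. Choose $w$ so that $\kappa_\mu N=\gamma w^\beta/\varepsilon$. The common value is
$$A=(\kappa_\mu\lambda^p\gamma^{-q})^{1/(1-q)}\varepsilon^{-\rho}.$$
We use the identity
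$$\sup_{m\ge0}(am^p-zm)=(1-p)p^{d/\alpha}a^{1/(1-p)}z^{-d/\alpha},\tag{12}$$
together with $\alpha p/(1-p)=d$.

By Lemma 3(i) and (B), the supremum is at least $(\int f^p-\int bf-o(1))A$ for every continuous density $f$ of compact support. Choose $y>0$ so that $f=(p/(y+b))^{1/(1-p)}$ has integral 1. Since $\beta>\alpha$, both $f^p$ and $bf$ are integrable. For this $f$, the quantity $\int f^p-\int bf$ equals the expression in braces in (5), so it is at least $S_b$. Truncating and normalizing $f$ proves the lower bound.

For the upper bound, fix any $y>0$, and let $b_j$ be the infimum of $b$ on the $j$th cube of Lemma 4. Apply that lemma, add $y(1-\sum m_j)\ge0$, and maximize over each mass separately by (12). The supremum divided by $A$ is at most
$$y+(1-p)p^{d/\alpha}\sum_j\delta^d(y+b_j)^{-d/\alpha}+C\sum_{i\ge0}(2^iR)^{d-\beta d/\alpha}+o(1).$$
Let $\varepsilon\to0$, then $\delta\to0$, then $R\to\infty$, and minimize over $y$. □

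PROOF OF THEOREM 1. Put $\gamma=\nu/(\nu-1)$ and $J_0=4\nu^2I$.

For the lower bound, take $1<\mu<\nu$. Average Lemma 1(iii) over $\omega$, and apply Lemmas 2(i) and 5. Then let $\mu\uparrow\nu$.

For the upper bound, take $\mu>\nu$. Apply Lemma 2(ii) to $t^*$ and one minimizer of $J$ in each cell, with $s_i=\gamma(J(t_i)-I)/\varepsilon$. Let $V_\varepsilon$ be the supremum in Lemma 5. Summing Lemma 1(ii) over the cells gives
$$\int_{E(T_0)}(dP/dQ)^\nu dQ\le P(E)^\nu\exp\{(\nu-1)V_\varepsilon+O(l^2)\}.$$

It remains to treat crossings outside $T_0$. We have $\operatorname{tr}\chi_\mu(K)=D_\mu(P^{t^*}\|Q)=O(\varepsilon^{-\rho})$, and $\chi_{2\nu-1}\le2\chi_\mu$ on $[0,\infty)$. Thus (9) gives
$$D_{2\nu-1}(P\|Q)\le\big((2\nu-1)I+o(1)\big)/\varepsilon.$$
By the Cauchy–Schwarz inequality and (6), the integral over $E(T\setminus T_0)$ is at most
$$P(E(T\setminus T_0))^{1/2}e^{(\nu-1)D_{2\nu-1}(P\|Q)}\le e^{-((3\nu-1)I-o(1))/\varepsilon}=o(P(E)^\nu).$$
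Hence $D_\nu(P_E\|Q)\le V_\varepsilon+O(l^2)$. Apply Lemma 5 and let $\mu\downarrow\nu$. □

For Theorem 2 we need to know where crossings occur. Put $Y=X/\sigma$ near $t^*$. By (A) and the Lipschitz property of $\sigma$,
$$1-\operatorname{corr}(Y(s),Y(t))\sim c|s-t|^\alpha\qquad\text{as }s,t\to t^*.$$
For such a field, the Pickands–Piterbarg theorem gives a constant $H_*\in(0,\infty)$ with the following property [Piterbarg (1996), Sections 6–8; Slepian's inequality reduces it to the stationary case]. Let $W$ be a finite union of closed cubes, and let $u\to\infty$, $s_u\to t^*$, $r_u\to0$ and $r_uu^{2/\alpha}\to\infty$. Then
$$P\Big(\sup_{s_u+r_uW}Y\ge u\Big)\sim H_*\,r_u^d\operatorname{vol}(W)\,u^{2d/\alpha}\bar\Phi(u).\tag{13}$$

**LEMMA 6.** *Let $w=\varepsilon^{1/\beta}$.*

(i) *$P(E(\Delta))\sim P(E)\Pi(\Delta')$, uniformly over cells $\Delta=t^*+w\Delta'$ with $\Delta'$ in a fixed bounded set.*

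(ii) *$P_E(E(t^*+w\{b\le z\}))\to\Pi(b\le z)$ for every $z>0$.*

(iii) *$\lim_{R\to\infty}\limsup_{\varepsilon\to0}P_E\big(E(T\setminus(t^*+w[-R,R]^d))\big)=0$.*

PROOF. Put $u_*=\sqrt{2I/\varepsilon}$ and $\Xi=H_*w^du_*^{2d/\alpha}\bar\Phi(u_*)$. A crossing at $t$ means $Y(t)\ge\sqrt{2J(t)/\varepsilon}$. As $t\to t^*$,
$$\bar\Phi\big(\sqrt{2J(t)/\varepsilon}\big)\sim\bar\Phi(u_*)e^{-(J(t)-I)/\varepsilon}.$$
Bound $J$ above and below on a cell and apply (13). For the cells in (i), this gives $P(E(\Delta))\sim\Xi\int_{\Delta'}e^{-b}$.

In the same way, a cube of side $w$ at $t^*+wx$, with $|x|\le Cl^{3/\beta}$, has crossing probability at most $C\Xi e^{-c|x|^\beta}$. Crossings with $|x|\ge l^{3/\beta}$ have probability $o(\Xi)$, by Lemma 1(i) and (6). This proves (iii) with normalization $\Xi$ in place of $P(E)$. It also shows that
$$\limsup P\big(E(T\cap(t^*+wW))\big)/\Xi\le\int_We^{-b}$$
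for $W=\{b\le z\}$ and for $W=\mathbf R^d$.

For the matching lower bound, approximate $W$ from within by finitely many small disjoint closed cubes. The right side of (13) is additive over disjoint sets. Hence the probability that $Y$ reaches $u_*$ in two given cubes is $o(\Xi)$, and Bonferroni's inequality gives the lower bound. In particular, $P(E)\sim\Xi\int e^{-b}$, and all three claims follow. □

PROOF OF THEOREM 2. The mean absolute error of a sample mean is nonincreasing in $L$. It therefore suffices to treat $0<v<\infty$. Take $w=\varepsilon^{1/\beta}$, so that $\log L\sim\kappa_1v^{1-p}N$.

We begin with the upper bound. Let $W$ be the sublevel set of $b$ of volume $v'\in(0,v)$, and put $U=t^*+wW$. Apply Lemma 2(ii), with all $s_i=0$, to $t^*$ and one point of $\Delta\cap U$ for each cell $\Delta$ meeting $U$.

For a probability measure on $U$, Hölder's inequality bounds the first sum in Lemma 4 by $v_\delta^{1-p}$, where $v_\delta$ is the total volume of the cubes meeting $W$. As $\delta\to0$, $v_\delta\to v'$. Thus, if $\mu\in(1,2)$ is close enough to 1, there is an $\eta>0$ such that $D_\mu(P^{t_i}\|Q)\le(1-\eta)\log L$ for all $i$ and all small $\varepsilon$.

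Take $1<\nu<\mu$ and put $Z=1_{E(U)}(dP/dQ)/P(E)$. By Lemma 1,
$$\mathrm E_QZ^\nu\le L^{(1-\eta)(\nu-1)}e^{O(l^2)}.$$
By the inequality of von Bahr and Esseen (1965), the sample mean $\bar Z$ satisfies
$$\mathrm E_Q|\bar Z-\mathrm E_QZ|^\nu\le2L^{1-\nu}\mathrm E_Q|Z-\mathrm E_QZ|^\nu\to0.$$
The remainder $\hat P/P(E)-\bar Z$ is nonnegative, with mean $1-\mathrm E_QZ$. The mean absolute relative error is therefore at most $2(1-\mathrm E_QZ)+o(1)$. By Lemma 6(ii), $\mathrm E_QZ\to F(v')$. Let $v'\uparrow v$.

For the lower bound, take any $Q\in\mathscr G$ and any $v'>v$. Choose $0<\mu<\nu<1$ and $\eta>0$ such that
$$(1+2\eta)\kappa_1v^{1-p}<\kappa_\mu(v')^{1-p}.$$
Fix $R$ and consider the closed set
$$W=\{x\in[-R-1,R+1]^d:D_\mu(P^{t^*+wx}\|Q)\le(1+2\eta)\log L\}.$$
For small $\varepsilon$, its volume is less than $v'$. Otherwise, the uniform measure on a subset of volume $v'$ would contradict Lemmas 2(i) and 3(ii).

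Let $G=E\cap\{dP/dQ>L^{1+\eta}P(E)\}$, and consider the cells meeting $t^*+w[-R,R]^d$. By Lemma 6(i), those contained in $t^*+wW$ have total crossing probability at most $(F(v')+o(1))P(E)$. Each of the others contains a point $t$ with $D_\mu(P^t\|Q)>(1+2\eta)\log L$. For such a cell, Lemma 1 gives
$$P(E(\Delta)\setminus G)\le\big(L^{1+\eta}P(E)\big)^{1-\nu}\int_{E(\Delta)}\Big(\frac{dP}{dQ}\Big)^\nu dQ\le P(E)L^{-(1-\nu)\eta}e^{O(l^2)}.$$
These terms sum to $o(P(E))$. Letting $R\to\infty$ and using Lemma 6(iii), we obtain $P_E(G^c)\le F(v')+o(1)$.

Since $Q(G)\le L^{-1-\eta}$, the probability that any sample falls in $G$ is at most $L^{-\eta}$. Let $\hat P_1$ be (1) with $E\setminus G$ in place of $E$. Since $\hat P$ is unbiased,
$$\begin{aligned}\mathrm E_Q|\hat P/P(E)-1|&=2\mathrm E_Q(1-\hat P/P(E))^+\\&\ge2\mathrm E_Q(1-\hat P_1/P(E))^+-2L^{-\eta}\\&\ge2(1-F(v'))-o(1).\end{aligned}$$
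Let $v'\downarrow v$. □

PROOF OF COROLLARY 1. For nonnegative variables of mean 1, convergence to 1 in probability is equivalent to convergence in mean. Apply Theorem 2, along subsequences for the necessity. □

PROOF OF THEOREM 3(ii). The upper bound follows from Theorem 1 and data processing, because $E\in\mathscr F_\tau$. For the lower bound, we find a twist that can be distinguished from $Q$ before the crossing occurs.

Put
$$n=\lfloor c_0\varepsilon^{-\rho}\rfloor,\qquad\ell=(n\varepsilon)^{1/\alpha},\qquad r_j=t^*+j\ell.$$
Then $(n\ell)^\beta/(n\varepsilon)\to c_0^{\beta+\beta/\alpha-1}$. Given $\eta>0$, we may therefore choose $c_0$ so that $(J-I)/\varepsilon\le\eta n$ on $[r_0,r_{n+2}]$ for small $\varepsilon$. The constants $c_1,C_1,c_2,c_3$ below do not depend on $c_0$.

We use the Volterra representation $X(t)=\int_0^tK_H(t,s)\,dB_s$, where $B$ is a Brownian motion [Nualart (2006), Section 5.1]. On each interval $[0,r]$, the processes $X$ and $B$ have the same closed linear span $\mathscr H_r$. Moreover,
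$$\partial_tK_H(t,s)=c_H(t/s)^{H-1/2}(t-s)^{H-3/2},$$
where $c_H\ne0$ because $H\ne1/2$.

For $1\le j\le n$, put $f_j=h_{r_{j+2}}-h_{r_{j+1}}$, and let $f'_j$ be its projection on $\mathscr H_{r_j}\ominus\mathscr H_{r_{j-1}}$. For $r_{j-1}\le s\le r_j$ we have
$$|K_H(r_{j+2},s)-K_H(r_{j+1},s)|\ge c\ell^{H-1/2}.$$
Since $\theta$ is Lipschitz near $t^*$, its variation changes $f_j$ by only $O(\ell/\sqrt\varepsilon)=o(\sqrt n)$. Consequently,
$$|f_j|^2\le C_1n,\qquad|f_j'|^2\ge c_1n.\tag{14}$$
The variables $Y_j=f_j'/|f_j'|$ are orthonormal, and $Y_j$ is $\mathscr F_{r_j}$-measurable.

Let $\delta_j(t)$ be the divergence of order $1/2$ between the laws of $(Y_1,\dots,Y_j)$ under $P^t$ and under $Q$. We claim that there is a $c_2>0$, independent of $Q$, such that
$$\delta_j(t)\ge c_2n\quad\text{for some }j\le n\text{ and some }t\in\{r_{j+1},r_{j+2}\}.\tag{15}$$

Suppose that (15) fails. Let $1+K$ be the covariance of $(Y_1,\dots,Y_n)$ under $Q$, and put $\Sigma=1+K/2$. Write $\Sigma^{-1}=U^{\mathsf T}U$, with $U$ lower triangular and positive on the diagonal. The leading $j\times j$ blocks then satisfy $\Sigma_j^{-1}=U_j^{\mathsf T}U_j$. For $k>-1$,
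$$(1+k/2)^{-1}-1+\log(1+k/2)\le C\chi_{1/2}(k),$$
as is seen by comparing the two sides at $-1$, $0$ and $\infty$. By (9) with $j=n$,
$$\sum_j\Big[\sum_{i<j}U_{ji}^2+U_{jj}^2-1-\log U_{jj}^2\Big]=\operatorname{tr}(\Sigma^{-1}-1+\log\Sigma)\le Cc_2n.$$
Thus, for small $c_2$, some row $j$ of $U$ is within $C\sqrt{c_2}$ of the $j$th unit vector.

For this $j$, put $y=(\langle f_j,Y_i\rangle)_{i\le j}$. This is the difference of the mean vectors under the two twists in (15). By (9) and the triangle inequality, $|U_jy|^2\le16c_2n$. By (14), however, the last coordinate of $U_jy$ is at least
$$\sqrt{c_1n}-C\sqrt{c_2C_1n}.$$
For small $c_2$ this is a contradiction, which proves (15).

Fix $j$ and $t$ as in (15). The Hellinger affinity of the two laws is at most $e^{-c_2n/2}$. Comparing their densities gives an event $S\in\mathscr F_{r_j}$ with
$$Q(S)\le e^{-c_2n/2},\qquad P^t(S^c)\le e^{-c_2n/2}.$$
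The event $G=S\cap\{\tau>r_j\}\cap E$ belongs to $\mathscr F_\tau$, so $Q^\tau(G)=Q(G)\le e^{-c_2n/2}$. It remains to bound $P(G)$ from below.

As before, write $\tilde h_s=h_s-\langle h_s,h_t\rangle$. The event $\Lambda=\{0\le\tilde h_t\le1\}$ is contained in $E$, and $P^t(\Lambda)\ge c\sqrt\varepsilon$. The moving average representation of fractional Brownian motion gives $\operatorname{var}(X(t)\,|\,\mathscr F_{r_j})\ge c\ell^{2H}$. Hence $|h_s-h_t|^2\ge c_3n$ for all $s\in T_0\cap[0,r_j]$.

Take $\eta\le c_3/8$. On $\Lambda$, a crossing at such an $s$ implies
$$\tilde h_s-\tilde h_t\ge\tfrac12|h_s-h_t|^2+\frac{J(s)-J(t)}\varepsilon-1\ge\tfrac14|h_s-h_t|^2.$$
In each cell meeting $[0,r_j]$, choose a point $s_0\le r_j$ and put $z=|h_{s_0}-h_t|^2\ge c_3n$. Throughout the cell, $|h_s-h_t|^2\sim z$. The last display therefore forces either $\tilde h_{s_0}-\tilde h_t$, or the oscillation of $\tilde h$ on the cell, to be at least $z/10$. By the normal tail bound and (7), this has $P^t$-probability at most
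$$e^{-z/200}+e^{-z/10+O(l^2)}.$$
The sum over all cells is at most $e^{-cn}$.

On $\Lambda$ we have $dP/dP^t\ge e^{-J(t)/\varepsilon-1}$. It follows that
$$P(G)\ge e^{-J(t)/\varepsilon-1}\big(c\sqrt\varepsilon-2e^{-cn}\big)-P(E(T\setminus T_0)).$$
By (6) and Lemma 1(i), $\log P_E(G)\ge-\eta n-O(l^2)$. Finally, Hölder's inequality gives
$$D_\nu(P_E\|Q^\tau)\ge\frac\nu{\nu-1}\log P_E(G)-\log Q^\tau(G)\ge\Big(\frac{c_2}2-\frac{\nu\eta}{\nu-1}\Big)n-O(l^2).$$
Choosing $\eta$ small completes the proof. □

## 5. Discussion and conclusion.

For the level crossings considered here, $\nu$-efficiency cannot distinguish a polynomial sampler from the best Gaussian one, although their costs differ by a stretched exponential factor. Lemmas 1 and 2 show where this factor comes from. A sampling distribution must stay close to the simple twist at every plausible crossing point. A mixture pays for the number of these twists. A Gaussian law pays exponentially for the number of directions in which they differ appreciably.

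The results concern the estimator (1) with independent samples. They do not limit mixtures, splitting or conditional Monte Carlo, apart from the stopped estimators of Theorem 3. They are also leading order statements, and the logarithmic terms we have discarded may matter at moderate noise levels.

We have not treated $\beta\le\alpha$, and we have not found the exact constant in Theorem 3(ii). The latter appears to require a version of Lemma 2 in which each twist is compared with $Q$ only up to its own crossing time.
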